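\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{AS.}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\klo}{\underline{\kappa}}
\newcommand{\khi}{\bar{\kappa}}
\newcommand{\flow}{f^{\mathrm{low}}}
\newcommand{\sg}{\widehat{\nabla f}}

\title{A Short Convergence Proof for Kronecker-factored L-BFGS,\\ with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Goldfarb, Ren and Bahamou for K-BFGS(L), a Kronecker-factored stochastic L-BFGS method for training deep neural networks (DNNs). As printed, the theorem is false. On a one-neuron autoencoder that satisfies all of its assumptions, the inverse Hessian approximation tends to zero and the iterates stall at a non-stationary point. We give a short, self-contained proof of the corrected theorem. One further scalar test on the curvature pairs restores the stated rate under the original assumptions. For the unmodified method, the same proof gives the rate whenever the eigenvalue bounds that define its step size exist. A single compactness argument replaces the matrix norm estimates of earlier proofs, and a single telescoping sum shows that the second term of the published bound can be dropped.
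\end{abstract}

\section{Introduction}

This paper concerns the convergence of K-BFGS(L), the stochastic quasi-Newton (QN) method for DNN training of Goldfarb, Ren and Bahamou \cite{GRB}. Recall that such a method minimizes a loss $f$ by steps $\theta_{k+1}=\theta_k-\alpha_kH_k\sg_k$, where $\sg_k$ is the gradient on a mini-batch of size $m$ and $H_k$ approximates the inverse Hessian. In K-BFGS(L), $H_k$ has one diagonal block per layer, and each block is the Kronecker product of a regularized inverse and an L-BFGS matrix.

The main theorem of \cite{GRB} (Theorem 2 there, for Algorithm 5 there) is stated in terms of constants $0<\klo\le\khi$ that are claimed to satisfy
\begin{equation}\label{eq:spec}
\klo I\preceq H_k\preceq\khi I\qquad\text{for all }k.
\end{equation}
It asserts that the step sizes
\begin{equation}\label{eq:step}
\alpha_k=\frac{\klo}{L\khi^2}\,k^{-\beta},\qquad \beta\in(0.5,1),
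\end{equation}
yield
\begin{equation}\label{eq:published}
\frac1N\sum_{k=1}^N\E\|\nabla f(\theta_k)\|^2\le
\frac{2L(M_f-\flow)\khi^2}{\klo^2}N^{\beta-1}+\frac{\sigma^2}{(1-\beta)m}\left(N^{-\beta}-N^{-1}\right)
\end{equation}
for a constant $M_f>0$. Here $L$, $\flow$ and $\sigma^2$ are a Lipschitz constant of $\nabla f$, a lower bound on $f$ and a variance bound.

This statement cannot be proved exactly as printed. We show that $\klo$ need not exist and that the left side of \eqref{eq:published} need not tend to zero. We therefore prove the bound for the published algorithm in every case in which \eqref{eq:spec} holds, and we prove both \eqref{eq:spec} and the bound, with no further assumption, once one inequality is added to the rule for skipping updates.

\textbf{Literature Review on the Convergence of Stochastic L-BFGS. }
Bounds like \eqref{eq:spec} are usually obtained in one of two ways. The first follows the trace and determinant of the matrix through the updates \cite{LN,BN}. It is used for stochastic methods in \cite{BHNS,BNT}, and recently by Li \cite{Li1,Li2}. The second uses two norm recursions, one for the L-BFGS matrix $H$ and one for $B=H^{-1}$. This is the route of Wang, Ma, Goldfarb and Liu \cite{WMGL} and of \cite{GRB}. The passage from \eqref{eq:spec} to \eqref{eq:published} is quoted in \cite{GRB} from \cite{WMGL}, where it takes a descent lemma, a uniform bound on $\E f(\theta_k)$ and a summation by parts.

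The closest work, and the simplest valid argument for a K-BFGS(L) variant that we know, is that of Ren, Bahamou and Goldfarb \cite{RBG}. They change the damping so that $\|\vs\|^2/\vs^\top\vy$ and $\|\vy\|^2/\vs^\top\vy$ are bounded for every curvature pair $(\vs,\vy)$. They reach \eqref{eq:spec} in four lemmas by the second route, and then invoke \cite{WMGL}.

Controlling these two ratios is thus an established idea. The test that we add is the upper half of Li's two-sided rule \cite{Li1}, which extends the cautious update of Li and Fukushima \cite{LF}. Our descent inequality is that of \cite{WMGL}, and summing it directly is the standard argument for stochastic gradient methods \cite{GL,BCN}, also used in \cite{WMGL} for a randomly chosen iterate. We have not seen the compactness proof of \eqref{eq:spec}, or the counterexample, elsewhere.

\textbf{Our Contributions. }
\begin{enumerate}[topsep=2pt,itemsep=0pt]
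\item A proof of \eqref{eq:spec} by compactness (Lemma \ref{lem:compact}). It gives both bounds for both Kronecker factors at once, and needs no matrix norm estimate, trace, determinant or update formula for $B$.
\item A proof of the corrected theorem (Theorem \ref{thm:main}) that quotes no convergence result and gives \eqref{eq:published} without its second term.
\item A counterexample to Lemmas 2 and 3 and Theorem 2 of \cite{GRB} as printed (Theorem \ref{thm:stall}).
\end{enumerate}

\section{The Kronecker-factored Quasi-Newton Method}\label{sec:method}

\textbf{Deep Neural Networks. }
Let the network have layers $l=1,\dots,J$, with weight matrices $W_l$ and activation functions $\phi_l$. From an input $\va_0$ it computes
\[
\bar\va_{l-1}=(\va_{l-1},1),\qquad \vh_l=W_l\bar\va_{l-1},\qquad \va_l=\phi_l(\vh_l).
\]
We write $\vg_l$ for the gradient of the loss on one data-point with respect to $\vh_l$. The vector $\theta$ stacks the $\operatorname{vec}(W_l)$, and $f(\theta)$ is the average loss over a finite training set.

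\textbf{The Inverse Hessian Approximation. }
The $l$th diagonal block of $H_k$ is
\begin{equation}\label{eq:block}
(A_l+\lambda_AI)^{-1}\otimes H_g^l ,
\end{equation}
where $\lambda_A>0$. The matrix $A_l$ is a moving average, and hence a convex combination, of matrices $\bar\va_{l-1}\bar\va_{l-1}^\top$. The L-BFGS matrix $H_g^l$ approximates the inverse of $G_l$, the average Hessian with respect to $\vh_l$. Its pairs $(\vs,\vy)$ come from moving averages of the changes in $\vh_l$ and $\vg_l$. Both factors are updated after the step is taken, so $H_k$ is determined by the first $k-1$ mini-batches. Algorithm \ref{alg:main} in Appendix \ref{app:code} gives the details.

\section{L-BFGS and Damping for \texorpdfstring{$G_l$}{G}}\label{sec:bfgs}

\textbf{L-BFGS Updating. }
The matrix $H_g^l$ is obtained from $I$ by applying
\begin{equation}\label{eq:bfgs}
H^+=\Big(I-\frac{\vs\vy^\top}{\vs^\top\vy}\Big)H\Big(I-\frac{\vy\vs^\top}{\vs^\top\vy}\Big)+\frac{\vs\vs^\top}{\vs^\top\vy}
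\end{equation}
once for each of at most $p$ stored pairs, oldest first. Every stored pair has $\vs^\top\vy>0$.

We need two classical facts. First, $H^+$ does not change when $\vs$ and $\vy$ are multiplied by the same nonzero number, so we may assume $\vs^\top\vy=1$. Second, $H\succ0$ implies $H^+\succ0$. Indeed, with this normalization,
\begin{equation}\label{eq:form}
\vx^\top H^+\vx=(\vx-t\vy)^\top H(\vx-t\vy)+t^2,\qquad t=\vs^\top\vx,
\end{equation}
which is positive unless $t=0$ and $\vx=t\vy=0$.

\textbf{Double Damping. }
Before a pair is stored, it passes through the double damping (DD) of \cite{GRB}, which applies Powell's damping \cite{Pow} twice. Let $H$ be the current $H_g^l$, and let $0<\mu_1<1$ and $\mu_2>0$.
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item If $\vs^\top\vy\ge\mu_1\vy^\top H\vy$, then $\tilde\vs=\vs$. Otherwise $\tilde\vs$ is the point on the line through $\vs$ and $H\vy$ with $\tilde\vs^\top\vy=\mu_1\vy^\top H\vy$.
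\item If $\tilde\vs^\top\vy\ge\mu_2\|\tilde\vs\|^2$, then $\tilde\vy=\vy$. Otherwise $\tilde\vy$ is the point on the line through $\vy$ and $\tilde\vs$ with $\tilde\vs^\top\tilde\vy=\mu_2\|\tilde\vs\|^2$.
\end{enumerate}
A pair for which DD or \eqref{eq:bfgs} is undefined is discarded. By construction,
\begin{equation}\label{eq:dd}
\mu_2\|\tilde\vs\|^2\le\tilde\vs^\top\tilde\vy .
\end{equation}

\textbf{Skipping. }
In \cite{GRB} the damped pair is stored if
\begin{equation}\label{eq:oldtest}
\mu_1\tilde\vy^\top H\tilde\vy\le\tilde\vs^\top\tilde\vy .
\end{equation}
We fix a threshold $\Gamma\in(0,\infty]$ and also require
\begin{equation}\label{eq:newtest}
\|\tilde\vy\|^2\le\Gamma\,\tilde\vs^\top\tilde\vy .
\end{equation}
For $\Gamma=\infty$ this test is void, and Algorithm \ref{alg:main} is Algorithm 5 of \cite{GRB}. Any finite $\Gamma$, however large, will suffice for convergence.

\section{Stalling under Negative Curvature}\label{sec:stall}

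The proof of Lemma 2 in \cite{GRB} applies the estimate $\|B^+\|\le(1+1/\mu_1)\|B\|$ at each stage of the L-BFGS recursion. That estimate requires \eqref{eq:oldtest} for the matrix being updated. The algorithm checks it only for the matrix that was in use when the pair was created, which may be far smaller. The following example shows that this gap cannot be filled.

\textbf{A One-neuron Autoencoder. }
Take one $\tanh$ neuron with weight $w$ and bias $b$, the squared loss, and a single data-point whose input and target are $0$. Then $f(w,b)=\psi(b):=\frac12\tanh^2b$. With $T=\tanh b$,
\[
\psi'(b)=T(1-T^2),\qquad \psi''(b)=(1-3T^2)(1-T^2).
\]
Hence $|\psi'|\le 2/(3\sqrt3)<2/5$ and $\max|\psi''|=1$. Since $\tanh 1>1/\sqrt3$, the function $\psi'$ is positive and strictly decreasing on $[1,\infty)$. The gradients are exact, so the assumptions of \cite{GRB} (AS.\ref{as:smooth}--\ref{as:bounded} below) hold, with any $L\ge1$ and $\sigma>0$. As in \cite{GRB}, we take $\mu_1=1/5$ and $\lambda_A=\mu_2=\sqrt\lambda$.

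\begin{theorem}\label{thm:stall}
Run Algorithm \ref{alg:main} on this problem with $\Gamma=\infty$, $0<\lambda\le25$, any $p,m\ge1$ and any bounded positive step sizes. Let $c=\sup_k\alpha_k/(1+\lambda_A)$, and suppose that $b_1\ge1+c/2$. Then at every iteration $k$,
\[
H_g^1=5^{1-k}\qquad\text{and}\qquad\|\nabla f(\theta_k)\|\ge\psi'(b_1)>0 .
\]
\end{theorem}

\begin{proof}
Here $\vh_1=b$, $\vg_1=\psi'(b)$ and $A_1=\operatorname{diag}(0,1)$. If $\eta_k$ denotes the scalar $H_g^1$ used at iteration $k$, then $\eta_1=1$ and
\[
b_{k+1}=b_k-\frac{\alpha_k\eta_k}{1+\lambda_A}\,\psi'(b_k).
\]
Suppose that $\eta_j=5^{1-j}$ for $j\le k$. The first $k$ steps have total length at most $c\cdot\frac25\cdot\frac54=c/2$, so $b_1,\dots,b_{k+1}\ge1$. Each of these steps therefore strictly decreases $b$ and strictly increases $\psi'(b)$, and the moving averages satisfy $s<0<y$.

The first stage of DD is then active and gives $\tilde s=\mu_1\eta_ky$. The second stage leaves $y$ unchanged, because $\mu_2\tilde s^2=\mu_1\mu_2\eta_k\,\tilde sy\le\tilde sy$. Since $\tilde sy=\mu_1\eta_ky^2>0$, the pair passes \eqref{eq:oldtest} and is stored. In dimension one, \eqref{eq:bfgs} returns $\tilde s/y$ whatever $H$ is. Thus $\eta_{k+1}=\eta_k/5$, which completes the induction. Finally, $1\le b_k\le b_1$ gives $\psi'(b_k)\ge\psi'(b_1)$.
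\end{proof}

Now let $0<\klo\le\khi$ be any constants with $H_1\preceq\khi I$. Then $\khi\ge1/(1+\lambda_A)$, so the step sizes \eqref{eq:step} have $c\le1$, and Theorem \ref{thm:stall} applies with $b_1=2$. On this run $H_k\to0$, so \eqref{eq:spec} fails. The left side of \eqref{eq:published} is at least $\psi'(2)^2$, while the right side tends to zero for every $M_f$.

\section{Convergence Analysis}\label{sec:conv}

We work under the three assumptions of \cite{GRB}. The variance bound refers to one data-point, as it does in \cite{WMGL} and in the factor $\sigma^2/m$ of \eqref{eq:published}. The proofs are in Appendix \ref{app:proofs}.

\begin{assumption}\label{as:smooth}
$f$ is differentiable, $\nabla f$ is $L$-Lipschitz, and $f\ge\flow>-\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
Data-points are sampled independently. Given the first $k-1$ mini-batches, the gradient at $\theta_k$ of the loss on each point of the $k$th has mean $\nabla f(\theta_k)$ and variance at most $\sigma^2$.
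\end{assumption}

\begin{assumption}\label{as:bounded}
Every activation function $\phi_l$ is bounded.
\end{assumption}

\begin{lemma}\label{lem:compact}
Let $\Gamma<\infty$ and assume AS.\ref{as:bounded}. Then \eqref{eq:spec} holds for Algorithm \ref{alg:main}, with constants $0<\klo\le\khi$ that do not depend on $\theta_1$, the samples or the step sizes.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume AS.\ref{as:smooth}--\ref{as:bounded}, and run Algorithm \ref{alg:main} with the step sizes \eqref{eq:step}, where either
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=0pt]
\item $\Gamma<\infty$ and $\klo,\khi$ are given by Lemma \ref{lem:compact}, or
\item $\Gamma=\infty$ and $\klo,\khi$ are any positive constants for which \eqref{eq:spec} holds almost surely.
\end{enumerate}
Let $M_f$ be any positive number with
\begin{equation}\label{eq:Mf}
M_f\ge f(\theta_1)+\frac{\sigma^2\klo^2}{2Lm\khi^2}\sum_{k=1}^\infty k^{-2\beta}.
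\end{equation}
Then for every $N\ge1$,
\begin{equation}\label{eq:main}
\frac1N\sum_{k=1}^N\E\|\nabla f(\theta_k)\|^2\le\frac{2L(M_f-\flow)\khi^2}{\klo^2}\,N^{\beta-1}.
\end{equation}
In particular \eqref{eq:published} holds, and $O(\epsilon^{-1/(1-\beta)})$ iterations bring the left side below any $\epsilon\in(0,1)$.
\end{theorem}

\textbf{Note on the Added Test. }
Wherever the published algorithm does satisfy \eqref{eq:spec}, a large finite $\Gamma$ changes nothing. Indeed, the first factor in \eqref{eq:block} is at most $I/\lambda_A$, so \eqref{eq:spec} forces $H_g^l\succeq\lambda_A\klo I$. Then \eqref{eq:oldtest} implies \eqref{eq:newtest} for every $\Gamma\ge1/(\mu_1\lambda_A\klo)$, and the two algorithms produce the same iterates.

\textbf{Note on $M_f$. }
The right side of \eqref{eq:Mf} is exactly the bound on $\E f(\theta_k)$ that the proof in \cite{WMGL} supplies as $M_f$, so we have not enlarged this constant in order to drop the second term. In \cite{GRB}, $M_f$ is described as depending on $f$ alone. Appendix \ref{app:const} shows that this can be arranged in \eqref{eq:published} when $f$ is bounded above, and that in general $M_f$ must depend on $\theta_1$.

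\section{Conclusion}

With the test \eqref{eq:newtest}, each block of the K-BFGS(L) matrix is a continuous, positive definite function of data that stay in a fixed compact set. This observation and one telescoping sum prove the rate stated in \cite{GRB}. Without the test, the normalized pairs can leave every compact set and the method can stall. The counterexample concerns the worst-case guarantee and does not contradict the experiments reported in \cite{GRB}.

\begin{thebibliography}{99}
\small
\bibitem{BNT} A.~S. Berahas, J.~Nocedal, and M.~Tak\'a\v{c}. A multi-batch L-BFGS method for machine learning. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{BCN} L.~Bottou, F.~E. Curtis, and J.~Nocedal. Optimization methods for large-scale machine learning. \emph{SIAM Review}, 60(2):223--311, 2018.

\bibitem{BHNS} R.~H. Byrd, S.~L. Hansen, J.~Nocedal, and Y.~Singer. A stochastic quasi-Newton method for large-scale optimization. \emph{SIAM Journal on Optimization}, 26(2):1008--1031, 2016.

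\bibitem{BN} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM Journal on Numerical Analysis}, 26(3):727--739, 1989.

\bibitem{GL} S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{GRB} D.~Goldfarb, Y.~Ren, and A.~Bahamou. Practical quasi-Newton methods for training deep neural networks. In \emph{Advances in Neural Information Processing Systems 33}, 2020. arXiv:2006.08877.

\bibitem{Li1} D.~Li. On the condition number upper bound of the L-BFGS inverse Hessian approximation matrix with a two-sided geometric envelope safeguarding mechanism. arXiv:2607.05836, 2026.

\bibitem{Li2} D.~Li. Two-sided L-BFGS: Safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems. arXiv:2612.36017, 2026.

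\bibitem{LF} D.-H. Li and M.~Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. \emph{SIAM Journal on Optimization}, 11(4):1054--1064, 2001.

\bibitem{LN} D.~C. Liu and J.~Nocedal. On the limited memory BFGS method for large scale optimization. \emph{Mathematical Programming}, 45:503--528, 1989.

\bibitem{Pow} M.~J.~D. Powell. Algorithms for nonlinear constraints that use Lagrangian functions. \emph{Mathematical Programming}, 14:224--248, 1978.

\bibitem{RBG} Y.~Ren, A.~Bahamou, and D.~Goldfarb. Kronecker-factored quasi-Newton methods for deep learning. arXiv:2102.06737, 2021.

\bibitem{WMGL} X.~Wang, S.~Ma, D.~Goldfarb, and W.~Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. \emph{SIAM Journal on Optimization}, 27(2):927--956, 2017. arXiv:1607.01231.
\end{thebibliography}

\appendix

\section{Pseudocode for K-BFGS(L)}\label{app:code}

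Below, $\langle X\rangle$ is the average of $X$ over the current mini-batch, and a superscript $+$ marks a value recomputed on that mini-batch after the step. The initial values of the moving averages $\vs^l,\vy^l$ are not specified in \cite{GRB}, and we take them to be zero.

\begin{algorithm}[ht]
\caption{K-BFGS(L) with skipping and exact inversion ($\Gamma=\infty$ in \cite{GRB})}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\theta_1$, batch size $m$, step sizes $\alpha_k$, damping $\lambda>0$, memory $p$, threshold $\Gamma$
\STATE $\mu_1=0.2$, $\tau=0.9$, $\lambda_A=\mu_2=\sqrt\lambda$
\STATE For each $l$: $A_l=$ training-set average of $\bar\va_{l-1}\bar\va_{l-1}^\top$, $H_g^l=I$, $\vs^l=\vy^l=0$
\FOR{$k=1,2,\dots$}
\STATE Draw $m$ data-points and compute their average gradient $\sg_k$ at $\theta_k$
\STATE $\theta_{k+1}=\theta_k-\alpha_kH_k\sg_k$, where $H_k$ has the diagonal blocks \eqref{eq:block}
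\FOR{$l=1,\dots,J$}
\STATE $\vs^l=\tau\vs^l+(1-\tau)\langle\vh_l^+-\vh_l\rangle$, \ $\vy^l=\tau\vy^l+(1-\tau)\langle\vg_l^+-\vg_l\rangle$
\STATE $(\tilde\vs,\tilde\vy)=\mathrm{DD}(\vs^l,\vy^l)$ with $H=H_g^l$
\IF{$\tilde\vs^\top\tilde\vy>0$ and \eqref{eq:oldtest} and \eqref{eq:newtest} hold}
\STATE Store $(\tilde\vs,\tilde\vy)$, keep the newest $p$ pairs, and rebuild $H_g^l$ from $I$ by \eqref{eq:bfgs}
\ENDIF
\STATE $A_l=\tau A_l+(1-\tau)\langle\bar\va_{l-1}\bar\va_{l-1}^\top\rangle$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence: Proofs of Lemma \ref{lem:compact} and Theorem \ref{thm:main}}\label{app:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem:compact}]
Fix a layer $l$. Scale each stored pair so that $\vs^\top\vy=1$, which does not change $H_g^l$. By \eqref{eq:dd} and \eqref{eq:newtest}, the pair then lies in the compact set
\[
P=\{(\vs,\vy):\ \vs^\top\vy=1,\ \|\vs\|^2\le1/\mu_2,\ \|\vy\|^2\le\Gamma\}.
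\]
By AS.\ref{as:bounded} and the finiteness of the training set, $\|\bar\va_{l-1}\|^2\le R$ for a constant $R$ independent of $\theta$ and $l$. So $A_l$ lies in the compact convex set $Q=\{A:0\preceq A\preceq RI\}$.

For $j=0,\dots,p$, consider the map on $Q\times P^j$ that sends a matrix and $j$ pairs to the resulting block \eqref{eq:block}. It is continuous, and its values are positive definite by \eqref{eq:form}. The $l$th block of every $H_k$ therefore lies in the union of $p+1$ images, which is a fixed compact set of positive definite matrices. On this set the smallest eigenvalue has a positive minimum and the largest has a finite maximum. Taking the extremes over the finitely many layers gives $\klo$ and $\khi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
In both cases \eqref{eq:spec} holds. Each $\theta_k$ takes finitely many values, so all expectations below are finite. Let $\E_k$ denote expectation given the first $k-1$ mini-batches, which determine $\theta_k$ and $H_k$. By AS.\ref{as:noise}, $\E_k\sg_k=\nabla f(\theta_k)$ and $\E_k\|\sg_k\|^2\le\|\nabla f(\theta_k)\|^2+\sigma^2/m$. By AS.\ref{as:smooth}, $f(\theta+d)\le f(\theta)+\nabla f(\theta)^\top d+\frac L2\|d\|^2$. Hence
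\[
\E_kf(\theta_{k+1})\le f(\theta_k)-\alpha_k\klo\|\nabla f(\theta_k)\|^2+\frac L2\alpha_k^2\khi^2\Big(\|\nabla f(\theta_k)\|^2+\frac{\sigma^2}m\Big).
\]
Let $C=2L\khi^2/\klo^2$, so that $C\alpha_k\klo=2k^{-\beta}$ and $C\frac L2\alpha_k^2\khi^2=k^{-2\beta}\le k^{-\beta}$. Write $u_k=\E\|\nabla f(\theta_k)\|^2$ and $\Delta_k=\E f(\theta_k)-\flow\ge0$. Multiplying by $C$ and taking expectations gives
\begin{equation}\label{eq:descent}
k^{-\beta}u_k\le C(\Delta_k-\Delta_{k+1})+\frac{\sigma^2}m\,k^{-2\beta}.
\end{equation}
Sum over $k\le N$, using $k^{-\beta}\ge N^{-\beta}$ and \eqref{eq:Mf}:
\[
N^{-\beta}\sum_{k=1}^Nu_k\le C\Delta_1+\frac{\sigma^2}m\sum_{k=1}^\infty k^{-2\beta}\le C(M_f-\flow).
\]
This is \eqref{eq:main}. It implies \eqref{eq:published} because $N^{-\beta}\ge N^{-1}$. The right side of \eqref{eq:main} is below $\epsilon$ once $N>(C(M_f-\flow)/\epsilon)^{1/(1-\beta)}$.
\end{proof}

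\section{More on the Constants}\label{app:const}

Nothing in this appendix is used in the proofs above.

\textbf{Explicit Values of $\klo$ and $\khi$. }
These can be read off \eqref{eq:form}, and are of the same kind as those in \cite{WMGL,RBG}. Let $(\vs,\vy)\in P$, $t=\vs^\top\vx$ and $\vz=\vx-t\vy$. If $H\succeq I/c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lower}
\|\vx\|^2\le\big(\|\vz\|+|t|\,\|\vy\|\big)^2\le\big(c+\|\vy\|^2\big)\big(\|\vz\|^2/c+t^2\big)\le\big(c+\|\vy\|^2\big)\,\vx^\top H^+\vx .
\end{equation}
If $H\preceq cI$ with $c\ge1$, then
\[
\vx^\top H^+\vx\le c\,\|(\vx,0)+t(-\vy,1)\|^2\le c\big(1+\sqrt{(1+\Gamma)/\mu_2}\big)^2\|\vx\|^2 .
\]
Since at most $p$ updates are applied to $I$, Lemma \ref{lem:compact} holds with
\[
\klo=\frac1{(R+\lambda_A)(1+p\Gamma)},\qquad \khi=\frac1{\lambda_A}\big(1+\sqrt{(1+\Gamma)/\mu_2}\big)^{2p}.
\]

\textbf{A Correction with No New Parameter. }
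Instead of adding \eqref{eq:newtest}, one can repeat the test \eqref{eq:oldtest} while rebuilding $H_g^l$, and apply a stored pair only if it passes for the matrix it is about to update. This is the condition that the argument in \cite{GRB} needs. If that matrix is at least $I/c$, the normalized pair has $\|\vy\|^2\le c/\mu_1$, so by \eqref{eq:lower} the update multiplies $c$ by at most $1+1/\mu_1$. Every applied pair thus lies in $P$ with $\Gamma=(1+1/\mu_1)^p/\mu_1$, and both proofs in Appendix \ref{app:proofs} apply to this variant.

\textbf{$M_f$ for Bounded Losses. }
Suppose that $D=\sup f-\flow$ is finite, as it is under AS.\ref{as:bounded} for the squared loss. Multiply \eqref{eq:descent} by $k^\beta$ and sum by parts over $2\le k\le N$. Since $0\le\Delta_k\le D$,
\[
\sum_{k=2}^Nu_k\le CDN^\beta+\frac{\sigma^2}m\sum_{k=2}^Nk^{-\beta}\le CDN^\beta+\frac{\sigma^2}m\cdot\frac{N^{1-\beta}-1}{1-\beta}.
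\]
Also $\flow\le f(\theta_1-\nabla f(\theta_1)/L)\le f(\theta_1)-u_1/(2L)$, so $u_1\le2LD\le CDN^\beta$. Hence, in both cases of Theorem \ref{thm:main}, \eqref{eq:published} holds with any positive $M_f\ge\flow+2D$. This choice involves only $f$ and its lower bound.

\textbf{$M_f$ for Unbounded Losses. }
In the example of Section \ref{sec:stall}, use a sigmoid neuron and the cross-entropy loss, so that $f=\log(1+e^b)$ and $L=1/4$. Let $\Gamma<\infty$ and take $\klo,\khi$ from Lemma \ref{lem:compact}. Each step has length at most $\alpha_k\khi\le4$. If $b_1=4N$, then $b_k\ge0$ and $\|\nabla f(\theta_k)\|\ge1/2$ for all $k\le N$, so the left side of \eqref{eq:published} is at least $1/4$. Since $N$ is arbitrary, no single $M_f$ works for all starting points.

\end{document}
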